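# THE SHARP GROWTH CONDITION FOR THE LINEAR PROGRAMMING APPROACH TO DETERMINISTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

*Abstract.* Consider the finite-horizon optimal control problems (OCPs) on Euclidean spaces with compact control set, locally Lipschitz data, costs comparable to a weight $b(|x|)$, and velocities $O(F(|x|))$. For bounded Lipschitz dynamics, Hernández-Hernández, Hernández-Lerma and Taksar proved that the OCP is equivalent to a linear program $(P)$. We show that (i) *equivalence* holds throughout this class, wherever the value is finite, if and only if $\int_0^\infty b/F=\infty$, and (ii) the same condition characterizes the *absence of a duality gap* for the countably additive version of $(P)$. With coercive quadratic costs, every cubic system is thus covered. In contrast, for $\dot z=z^4+u$, with $u$ in a half-disc, a quadratic cost and a long horizon, the value function is not the supremum of the continuous subsolutions, whatever their growth. For suitable horizons and quadratic costs, equivalence also fails on an open set of planar quartic systems.

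2020 *Mathematics Subject Classification*: Primary 49N15; Secondary 49L20, 90C05.

*Key words and phrases*: optimal control, infinite-dimensional linear programming, duality gap, finite escape time.

**1. Introduction.** An optimal control problem (OCP) becomes linear when trajectories are replaced by their occupation measures. Hernández-Hernández, Hernández-Lerma and Taksar [8] carried this out on the whole of $\mathbb R^n$, for costs comparable to an unbounded weight $b$. They posed a linear program $(P)$ in the dual of a weighted space of continuous functions and proved that

$$\sup(P^*)=\min(P)=J^*(t,x). \tag{1.1}$$

Here $J^*$ is the value function, and the dual program $(P^*)$ ranges over smooth subsolutions of the dynamic programming equation. Their costs may grow exponentially, but their dynamics $f$ must be bounded.

We determine how fast $f$ may grow. Consider all problems with compact control set, locally Lipschitz data, costs comparable to $b(|x|)$, and $|f|=O(F(|x|))$. We prove that (1.1) holds for all of them, wherever $J^*$ is finite, if and only if

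$$\int_0^\infty \frac{b(r)}{F(r)}\,dr=\infty. \tag{1.2}$$

This condition allows trajectories to blow up. The main point is its necessity. Whenever the integral converges, we construct smooth, autonomous, control-affine problems in the plane, with $J^*$ finite everywhere, such that on an open set of initial data:

(i) the supremum of *all continuous* subsolutions is strictly less than $J^*$, so that no choice of continuous test functions restores (1.1);

(ii) in one problem, $(P)$ has a countably additive feasible solution of cost less than $J^*$;

(iii) in another, the countably additive version of $(P)$ has the correct value $J^*$ but has a *duality gap*, and no optimal solution of $(P)$ is countably additive.

For quadratic costs the threshold lies between cubic and quartic dynamics. The problem in (ii) is then

$$\dot z=z^4+u,\quad z\in\mathbb C,\quad |u|\le 1,\quad \operatorname{Im}u\ge0, \tag{1.3}$$

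with running and terminal cost $1+|4z+i|^2$. It meets every hypothesis of [8] on the costs. If $\operatorname{Im}z\ge0$, then $J^*(0,z)\ge 2T$, whereas the linear program returns at most $T+O(1)$ as the horizon $T$ grows. We also show that, for suitable horizons and quadratic costs, the second equality in (1.1) fails on an open set of quartic systems.

*Related literature.* Convex duality in optimal control was developed, among others, by Fleming and Vermes [7] and Vinter [12]. Vinter's theorem and the moment method of [9] use compact state sets. The recent exactness theorems [3, Theorem 4] and [14] assume linear growth.

The sufficiency of (1.2) is the easy half of our result. It is a weighted form of Wintner's non-explosion test [13], and for $F\le(1+r)b$ the statement about measures is close to the superposition principle in [2]. The primal program of [3] includes the constraint $\int|f|\,d\mu<\infty$. This excludes the measure in (ii), but has no effect on (i). For uncontrolled equations, Fantuzzi and Goluskin [6] discuss the sharpness of auxiliary-function bounds without compactness, and Sehnalová [11] obtains an exact relaxation for scalar polynomial equations with blow-up.

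Our examples draw on two known ideas. Solutions of the continuity equation may carry mass through infinity [1]. Also, continuous monotone functions respect iterated limits of orbits, which Auslander [4] studied as higher prolongations; see [10] for a Lorentzian counterpart. We know of no earlier necessary growth condition for (1.1), and of no earlier polynomial example of (i) with finite horizon, compact control set, and no state or terminal constraints.

*Organization of the paper.* Sections 2 and 3 define the OCP and the linear programs. Section 4 shows that the first equality in (1.1) needs no condition on $b/F$. Section 5 proves the characterization, using a theorem on the examples that is established in Section 6. Section 7 treats the open set of quartic systems.

## 2. The control problem

**Remark 2.1.** *Notation.* (a) We fix continuous functions $b,F:[0,\infty)\to[1,\infty)$ and write $b(x)$, $F(x)$ for $b(|x|)$, $F(|x|)$. They matter only up to bounded factors, so we may take them to be $C^\infty$ in $x$. They need not be monotone.

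(b) Let $0<T<\infty$, let $U\subset\mathbb R^n$ be nonempty and compact, and put $\Sigma:=[0,T]\times\mathbb R^n$ and $S:=\Sigma\times U$. For $X=\mathbb R^n$, $\Sigma$ or $S$, let $C_b(X)$ be the Banach space of continuous functions $v$ with $\|v\|_b:=\sup|v|/b<\infty$. Its dual contains every Borel measure that integrates $b$.

(c) No growth restriction is placed on functions in $C^1(\Sigma)$. Those that lie in $C_b(\Sigma)$ together with their first derivatives form the space $C^1_b(\Sigma)$. The constant $C$ may change from line to line.

*The OCP.* The state obeys

$$\dot x(s)=f(s,x(s),\mathbf u(s)), \tag{2.1}$$

where $\mathbf u$ is a Borel function with values in $U$.

DEFINITION 2.2. A pair $(x(\cdot),\mathbf u)$ is *admissible* for $(t,x)\in\Sigma$ if $x(t)=x$ and $x(\cdot)$ solves (2.1) on all of $[t,T]$. The *value* $J^*(t,x)$ is the infimum over such pairs of

$$\int_t^T l_0(s,x(s),\mathbf u(s))\,ds+L_0(x(T)),$$

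with $\inf\emptyset=\infty$.

We assume that, for some $K\ge1$:

(G1) $f$ is continuous on $S$, locally Lipschitz in $x$ uniformly in $(t,u)$, and $|f(t,x,u)|\le KF(x)$.

(G2) $l_0$ and $L_0$ are continuous, locally Lipschitz in $(t,x)$ uniformly in $u$, and take values between $b(x)/K$ and $Kb(x)$.

*Subsolutions.* For $\varphi\in C^1(\Sigma)$ put $A\varphi:=\partial_t\varphi+f\cdot\nabla_x\varphi$ and $\varphi_T:=\varphi(T,\cdot)$. Along a solution of (2.1) on $[s,s']$,

$$\varphi(s',x(s'))-\varphi(s,x(s))=\int_s^{s'}A\varphi(r,x(r),\mathbf u(r))\,dr. \tag{2.2}$$

DEFINITION 2.3. A *smooth subsolution* is a function $\varphi\in C^1(\Sigma)$ with $A\varphi+l_0\ge0$ and $\varphi_T\le L_0$. A *continuous subsolution* is a continuous function $\varphi$ on $\Sigma$ such that $\varphi_T\le L_0$ and

$$\varphi(s,x(s))\le\varphi(s',x(s'))+\int_s^{s'}l_0(r,x(r),\mathbf u(r))\,dr \tag{2.3}$$

along every solution of (2.1) on any interval $[s,s']\subset[0,T]$. We write $J_c$ for the pointwise supremum of the continuous subsolutions.

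By (2.2), smooth subsolutions are continuous subsolutions. Clearly $J_c\le J^*$. From [8] we use the following case of the Corollary to Theorem 5.1, in which the weight is constant.

**THEOREM 2.4** ([8]). *Let $f,l_0,L_0$ be bounded and continuous. Suppose that $f$ is Lipschitz in $x$ and the costs are Lipschitz in $(t,x)$, uniformly in the other variables, and that the costs have a positive lower bound. Then $J^*$ is the pointwise supremum of the smooth subsolutions.*

**3. The linear programs.** We follow [8], with one adjustment: when $f$ is unbounded, $A$ need not map $C_b^1(\Sigma)$ into $C_b(S)$.

*Test spaces.* Let $\tilde C:=C_b(S)\times C_b(\mathbb R^n)$, with the maximum norm and the pointwise order. Put $\tilde l_0:=(l_0,L_0)$ and $\mathcal L\varphi:=(-A\varphi,\varphi_T)$, and define

$$\Phi_b:=\{\varphi\in C_b^1(\Sigma):\mathcal L\varphi\in\tilde C\},\qquad \Phi_{\max}:=\{\varphi\in C^1(\Sigma):\mathcal L\varphi\in\tilde C\}.$$

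A *test space* is a vector space $\Phi$ with $\Phi_b\subset\Phi\subset\Phi_{\max}$. It contains all compactly supported $C^1$ functions. For bounded $f$ we have $\Phi_b=C_b^1(\Sigma)$, which is the choice made in [8]. All our results, positive and negative, hold for every test space.

*The programs.* Fix $(t,x)\in\Sigma$ and a test space $\Phi$.

$(P)$ Minimize $\langle\xi,\tilde l_0\rangle$ over the positive functionals $\xi$ in the dual of $\tilde C$ such that

$$\langle\xi,\mathcal L\varphi\rangle=\varphi(t,x)\quad\forall\varphi\in\Phi. \tag{3.1}$$

$(P_M)$ The same program, with $\xi$ restricted to pairs $(\mu_1,\mu_2)$ of positive measures that integrate $b$.

$(P^*)$ Maximize $\varphi(t,x)$ over the $\varphi\in\Phi$ with $\mathcal L\varphi\le\tilde l_0$.

*Consistency.* The function $0$ is feasible for $(P^*)$. An admissible pair has *occupation measures*: $\mu_1$ is the image of Lebesgue measure on $[t,T]$ under $s\mapsto(s,x(s),\mathbf u(s))$, and $\mu_2=\delta_{x(T)}$. By (2.2), they are feasible for $(P_M)$. Hence

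$$\sup(P^*)\le\inf(P)\le\inf(P_M)\le J^*(t,x),\qquad \sup(P^*)\le J_c(t,x)\le J^*(t,x). \tag{3.2}$$

By (G2), $\tilde l_0$ is an interior point of the positive cone of $\tilde C$. Consequently,

$$\xi\ge0\ \text{ and }\ \langle\xi,\tilde l_0\rangle\le0\quad\text{imply}\quad\xi=0. \tag{3.3}$$

**4. Solvability and duality.** Theorem 4.1 of [8] remains true for every pair $(b,F)$. We include the standard separation argument.

**THEOREM 4.1.** *If (G1)–(G2) hold and $J^*(t,x)<\infty$, then $(P)$ is solvable and $\min(P)=\sup(P^*)$.*

**Proof.** The number $v:=\sup(P^*)$ is finite by (3.2). Consider the set of pairs $(\tilde l,r)\in\tilde C\times\mathbb R$ such that, for some $\varphi\in\Phi$, the element $\tilde l-\mathcal L\varphi$ is interior to the positive cone and $r<\varphi(t,x)$. This set is nonempty, open and convex, and it does not contain $(\tilde l_0,v)$. There is therefore a nonzero pair $(\xi,\lambda)$ such that

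$$\langle\xi,\tilde l\rangle-\lambda r\ge\langle\xi,\tilde l_0\rangle-\lambda v$$

on its closure. Increasing $\tilde l$ and decreasing $r$ shows that $\xi\ge0$ and $\lambda\ge0$.

At $(\tilde l,r)=(\mathcal L\varphi,\varphi(t,x))$ the left side is linear in $\varphi$ and bounded below, so it vanishes. Thus $\langle\xi,\mathcal L\varphi\rangle=\lambda\varphi(t,x)$ on $\Phi$, and $\langle\xi,\tilde l_0\rangle\le\lambda v$. By (3.3), $\lambda>0$. Then $\xi/\lambda$ is feasible for $(P)$ and costs at most $v$. ∎

**5. Characterization of equivalence.** Our main result is the following.

**THEOREM 5.1.** *For a given pair $(b,F)$, each of the statements below holds for all OCPs satisfying (G1)–(G2), at all $(t,x)$ with $J^*(t,x)<\infty$, if and only if (1.2) holds:*

(a) $J_c(t,x)=J^*(t,x)$;

(b) $\min(P)=J^*(t,x)$;

(c) $\inf(P_M)=J^*(t,x)$;

(d) $\inf(P_M)=\sup(P^*)$;

(e) *some optimal solution of $(P)$ is a pair of measures.*

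*Under (1.2), every optimal solution of $(P)$ is a pair of measures. If (1.2) fails, each statement fails on an open set of initial data for a smooth autonomous problem with $n=2$.*

Necessity rests on two examples. Identify $\mathbb R^2$ with $\mathbb C$ and put

$$\Pi:=\{\operatorname{Im}z\ge0\},\qquad U:=\{u\in\Pi:|u|\le1\},\qquad z_*:=-i/4.$$

Let $l_0=L_0=\ell$, where $\ell(z)$ is any smooth function comparable to $b(z)$ with

$$\ell(z_*)=1,\qquad \ell\ge2\ \text{ on }\Pi. \tag{5.1}$$

One choice is $\ell=1+2b(z)|4z+i|^2/(1+|4z+i|^2)$. The dynamics is

$$\dot z=h(z)(z^4+u), \tag{5.2}$$

where $h$ is one of the smooth positive functions $h_1,h_2$ given by

$$h_1:=\frac{F(z)}{1+|z|^4},\qquad \frac1{h_2}:=\frac1{h_1}+\frac{(\operatorname{Im}z^3)^2}{(1+|z|^2)^{3/2}\,b(z)}. \tag{5.3}$$

Since $h_2\le h_1$, both problems satisfy (G1)–(G2). The next theorem is proved in Section 6.

**THEOREM 5.2.** *Suppose that $\int_0^\infty b/F<\infty$. In both problems $J^*$ is finite on $\Sigma$. For each compact $Z\subset\Pi$ there is a constant $C_Z$, independent of $T$ and $\Phi$, such that at all initial data $(t,z)$ with $z\in Z$ and $T-t>C_Z$:*

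(i) *for both choices of $h$,* $\ J_c(t,z)\le T-t+C_Z<2(T-t)\le J^*(t,z)$;

(ii) *for $h=h_1$,* $\ \inf(P_M)\le T-t+C_Z$;

(iii) *for $h=h_2$,* $\ \inf(P_M)=J^*(t,z)$.

Replacing $(f,l_0,T)$ by $(\lambda f,\lambda l_0,T/\lambda)$ produces examples with any prescribed horizon.

**COROLLARY.** *Let $p\ge2$ be even and $b(r)=1+r^p$. Suppose that (G2) holds and that $f$ is a polynomial in $x$ of degree at most $p+1$, with coefficients continuous in $(t,u)$. Then (a)–(e) hold wherever $J^*$ is finite. For the system of degree $p+2$*

$$\dot z=(1+|z|^2)^{(p-2)/2}(z^4+u),\qquad \ell=1+|4z+i|^p,$$

*with $U$ the half-disc, (a)–(c) fail at each $z\in\Pi$ once $T-t$ is large enough.*

Indeed, take $F=(1+r^2)^{(p+1)/2}$ in Theorem 5.1, and $F=(1+r^2)^{(p-2)/2}(1+r^4)$ in Theorem 5.2. The case $p=2$ is (1.3).

The following lemma is used in both halves of Theorem 5.1. It does not require (1.2).

LEMMA 5.3. *Assume (G1)–(G2) and $M:=J^*(t,x)<\infty$. For all $\varepsilon>0$ and $R>|x|$ there is $\varphi\in C^1(\Sigma)$ with $0\le\varphi\le M$ and $\varphi(t,x)\ge M-\varepsilon$, such that $A\varphi+l_0\ge0$ and $\varphi_T\le L_0$ at all states $y$ with $|y|\le R$.*

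**Proof.** Let $\pi$ be the nearest-point projection onto the ball $\{|y|\le R+2\}$. Define

$$\hat f:=f(s,\pi y,u),\qquad \hat L:=L_0(\pi y),\qquad \hat l:=l_0(s,\pi y,u)+N\min\{1,(|y|-R)^+\},$$

where $N:=M(1+\sup|\hat f|)$. A trajectory of the new problem that starts at $(t,x)$ and stays in the ball is admissible for the original problem, so it costs at least $M$. A trajectory that leaves the ball spends a time at least $1/(1+\sup|\hat f|)$ in $\{|y|\ge R+1\}$, so it also costs at least $M$. By Theorem 2.4, the new problem has a smooth subsolution $\hat\varphi$ with $\hat\varphi(t,x)\ge M-\varepsilon/2$.

Choose $\kappa\in C^1(\mathbb R)$ with

$$0\le\kappa'\le1,\qquad 0\le\kappa(r)\le\min\{r^+,M\},\qquad \kappa(r)\ge\min\{r,M\}-\varepsilon/2,$$

and put $\varphi:=\kappa\circ\hat\varphi$. For $|y|\le R$ we have $A\varphi=\kappa'(\hat\varphi)A\hat\varphi\ge-l_0$ and $\varphi_T\le(\hat\varphi_T)^+\le L_0$. ∎

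**Proof of Theorem 5.1.** Assume (1.2), and let $M:=J^*(t,x)$ and $G(r):=K^{-2}\int_0^r b/F$. Take a $C^1$ function $\eta:\mathbb R\to[0,1]$ with $|\eta'|\le1$ that equals $1$ on $(-\infty,0]$ and $0$ on $[2,\infty)$. For $\varepsilon>0$ put

$$\chi(y):=\eta\big(\varepsilon[G(|y|)-G(|x|+1)]\big).$$

Then $\chi$ is $C^1$ and $\chi(x)=1$. By (1.2) it has compact support, and by (G1)–(G2), $|A\chi|\le\varepsilon b/K\le\varepsilon l_0$.

Take $\varphi$ from Lemma 5.3, for a ball containing the support of $\chi$. Then $A(\chi\varphi)\ge-(1+\varepsilon M)l_0$ and $\chi\varphi_T\le L_0$ everywhere. Thus $\chi\varphi/(1+\varepsilon M)$ is a smooth subsolution whose value at $(t,x)$ is at least $(M-\varepsilon)/(1+\varepsilon M)$. Letting $\varepsilon\to0$, we obtain

$$J^*(t,x)=\sup\{\varphi(t,x):\varphi\text{ is a smooth subsolution with compact support}\}. \tag{5.4}$$

Together with (3.2), this gives (a)–(d).

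Let $\xi$ be optimal for $(P)$; such a $\xi$ exists by Theorem 4.1. Let $\mu$ be the pair of Radon measures that represents $\xi$ on compactly supported functions. By monotone convergence, $\langle\mu,\tilde l\rangle\le\langle\xi,\tilde l\rangle$ for all $\tilde l\ge0$ in $\tilde C$. So $\mu$ integrates $b$ and $\xi-\mu\ge0$.

Since $\mu$ satisfies (3.1) for compactly supported $\varphi$, (5.4) gives $\langle\mu,\tilde l_0\rangle\ge J^*(t,x)=\langle\xi,\tilde l_0\rangle$. Hence $\xi=\mu$ by (3.3), which proves (e).

Now suppose that (1.2) fails, and apply Theorem 5.2 with a set $Z$ that has interior points and with $T>C_Z$. For $h=h_1$, parts (i) and (ii) contradict (a)–(c). For $h=h_2$, parts (i) and (iii) and Theorem 4.1 give

$$\min(P)=\sup(P^*)\le J_c(t,z)<J^*(t,z)=\inf(P_M),$$

which contradicts (d) and (e). ∎

**6. Passage through infinity.** We now prove Theorem 5.2, so we assume that $\int_0^\infty b/F<\infty$. No trajectory leads from $\Pi$ to the cheap point $z_*$. We shall nevertheless join them by a path that visits infinity twice, each visit being a limit of trajectories.

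For $k\in\mathbb Z$ let

$$\Gamma_k:=\{re^{ik\pi/3}:r>0\},\qquad a_k:=\tfrac12e^{ik\pi/3}.$$

For $u=0$, the nonzero solutions of (5.2) satisfy

$$\frac{d}{ds}\,z^{-3}=-3h(z). \tag{6.1}$$

The rays $\Gamma_k$ are orbits, outgoing for even $k$ and incoming for odd $k$.

LEMMA 6.1. *For either choice of $h$:*

(a) *A trajectory that starts in $\Pi$ stays in $\Pi$.*

(b) *From every point there is a trajectory that exists for all later times and tends to $0$.*

(c) *If $|a|,|a'|\le1/2$ and $\operatorname{Im}(a'-a)\ge1/8$, then the segment from $a$ to $a'$ is a trajectory. Its duration is bounded independently of $a$ and $a'$.*

**Proof.** (a) Write $z=x+iy$. Then $\dot y\ge4h(z)x(x^2-y^2)\,y$, and Gronwall's inequality applies.

(b) The origin is an equilibrium for $u=0$. Suppose that $z\neq0$ lies on no outgoing ray, that is, $z^{-3}\notin(0,\infty)$, and take $u=0$. By (6.1), $z(s)^{-3}$ moves to the left on a closed half-line that avoids $0$. The solution is therefore bounded, hence global. Since $h$ has a positive lower bound along it, $z(s)\to0$.

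If $z$ lies on an outgoing ray, first apply for a short time a constant control not parallel to that ray. This leads to the previous case.

(c) Put $v:=(a'-a)/2$ and $u:=v-z^4$ along the segment. Since $|v|\le1/2$, $\operatorname{Im}v\ge1/16$ and $|z^4|\le1/16$, we have $u\in U$. With this control, $\dot z=h(z)v$. ∎

Fix an even $k$ and let $k'=k\pm1$. The map $z\mapsto z^{-3}$ is a homeomorphism from the closed sector between $\Gamma_k$ and $\Gamma_{k'}$ onto a closed half-plane, the origin being removed from both. For $\eta\ge0$ and $|q|\le8$, with $(q,\eta)\ne(0,0)$, let $z_\eta(q)$ be the point of this sector such that

$$z_\eta(q)^{-3}=-q\mp i\eta.$$

For $\eta>0$, (6.1) shows that $z_\eta$ is a trajectory with $u=0$, on which time elapses according to

$$ds=\frac{dq}{3h(z_\eta(q))}. \tag{6.2}$$

As $\eta\to0$, $z_\eta(q)\to z_0(q)$ for $q\ne0$. The curve $z_0$ runs from $a_k$ to infinity along $\Gamma_k$ and returns to $a_{k'}$ along $\Gamma_{k'}$. With the control $0$ and the timing (6.2), we call it the *passage* from $a_k$ to $a_{k'}$. Put

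$$g_\eta(q):=\frac{b(z_\eta(q))}{3h(z_\eta(q))},\qquad I(\eta):=\int_{-8}^8g_\eta(q)\,dq.$$

Thus $I(\eta)$ is the time integral of $b$ along $z_\eta$.

LEMMA 6.2. *There is a sequence $\eta_j\downarrow0$ such that $\sup_jI(\eta_j)<\infty$ for both choices of $h$, and $g_{\eta_j}\to g_0$ in $L^1(-8,8)$ for $h=h_1$.*

**Proof.** Let $h=h_1$. Since $b$ and $h_1$ are radial, $g_\eta(q)=g(\sqrt{q^2+\eta^2})$ for a continuous function $g$ on $(0,\infty)$. The substitution $\rho=r^{-3}$ gives

$$I(0)=2\int_0^8g(\rho)\,d\rho=2\int_{1/2}^\infty\frac{b(r)}{F(r)}\,\frac{1+r^4}{r^4}\,dr<\infty.$$

For $0<\delta<1$, let $\delta\, m_\delta(\rho)$ be the length of the part of the circle $q^2+\eta^2=\rho^2$ inside the rectangle $[-8,8]\times[0,\delta]$. In polar coordinates,

$$\frac1\delta\int_0^\delta I(\eta)\,d\eta=\int_0^9g(\rho)m_\delta(\rho)\,d\rho.$$

We have $m_\delta(\rho)\le(2\rho/\delta)\arcsin(\min\{1,\delta/\rho\})\le\pi$. As $\delta\to0$, $m_\delta(\rho)$ tends to $2$ for $\rho<8$ and to $0$ for $\rho>8$. By dominated convergence, the averages tend to $I(0)$.

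Hence $\limsup_j I(\eta_j)\le I(0)$ along some sequence $\eta_j\downarrow0$. Since $g_{\eta_j}\to g_0$ almost everywhere, the lemmas of Fatou and Scheffé give convergence in $L^1$.

Replacing $h_1$ by $h_2$ increases $g_\eta(q)$ by at most

$$\frac{(\operatorname{Im}z_\eta^3)^2}{3|z_\eta|^3}=\frac{\eta^2}{3(q^2+\eta^2)^{3/2}},$$

whose integral over $q\in\mathbb R$ is $2/3$. ∎

LEMMA 6.3. *For either choice of $h$ there are constants $\tau$ and $C$, independent of $T$, such that for $0\le s<T-\tau$:*

(a) *Every continuous subsolution satisfies $\varphi(s,a_k)\le\varphi(s+\tau,a_{k'})+C$.*

(b) *If $h=h_1$, the passage started at time $s$ has duration $\tau$, the time integral of $b$ along it is finite, and (2.2) holds between its endpoints for all $\varphi\in\Phi_{\max}$.*

**Proof.** Since $b\ge1$, the duration of $z_{\eta_j}$ is at most $I(\eta_j)$. After passing to a subsequence, the durations converge to some $\tau$. Started at time $s$, these trajectories end before $T$ for large $j$. Their endpoints tend to $a_k$ and $a_{k'}$, and their costs are at most $KI(\eta_j)$. Passing to the limit in (2.3) proves (a).

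Let $h=h_1$, and let $s_\eta(q)$ be the time at which $z_\eta$ reaches the parameter $q$. Since $1/(3h(z_\eta))\le g_\eta$, Lemma 6.2 and the generalized dominated convergence theorem give $s_{\eta_j}(q)\to s_0(q)$ for every $q$. In particular, the passage has duration $\tau$.

For $\varphi\in\Phi_{\max}$, the right side of (2.2) along $z_{\eta_j}$ is

$$\int_{-8}^8\frac{A\varphi(s_{\eta_j}(q),z_{\eta_j}(q),0)}{3h(z_{\eta_j}(q))}\,dq.$$

The integrand converges for $q\ne0$, and its modulus is at most $\|A\varphi\|_b\,g_{\eta_j}$. We may therefore pass to the limit on both sides of (2.2). ∎

The extra term in $1/h_2$ slows the motion between the rays. As a result, there are test functions that tell outgoing rays from incoming ones, and these prevent a measure from passing through infinity.

LEMMA 6.4. *If $h=h_2$, then $\inf(P_M)=J^*(t,z)$ at all initial data $(t,z)$.*

**Proof.** We use polar coordinates $(r,\theta)$. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $R>\max\{2,|z|\}$ put $\zeta_R:=\zeta(r/R)$. Let $\psi(\theta)$ be a smooth periodic function with $|\psi|\le1$ that equals the sign of $\cos3\theta$ outside the set $E:=\{|\cos3\theta|\le1/2\}$. We claim that

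$$\big|\,A(\psi\zeta_R)-|A\zeta_R|\,\big|\le C\,b\,\mathbf 1_{\{r\ge R\}}, \tag{6.3}$$

with $C$ independent of $R$.

Both sides vanish for $r<R$, so let $r\ge R$. The radial velocity is $h\,[r^4\cos3\theta+\operatorname{Re}(ue^{-i\theta})]$. Outside $E$ it has the sign of $\psi$, and $\psi$ is locally constant, so the left side of (6.3) is zero.

On $E$ we have $\sin^23\theta\ge3/4$. Then (5.3) gives $h_2\le Cb/r^3$, and so $|f|\le Crb$. Since $|\nabla\psi|+|\nabla\zeta_R|\le C/r$, the claim follows.

The function $\psi\zeta_R$ and its gradient are bounded, and $A\zeta_R$ has compact support. Hence $\psi\zeta_R\in\Phi_b$ by (6.3). Let $\mu=(\mu_1,\mu_2)$ be feasible for $(P_M)$. Testing (3.1) with $\psi\zeta_R$, which vanishes at $z$, gives

$$\int|A\zeta_R|\,d\mu_1\le\mu_2(\{r\ge R\})+C\int_{\{r\ge R\}}b\,d\mu_1\to0\quad\text{as }R\to\infty. \tag{6.4}$$

This is the step that uses countable additivity.

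By Lemma 6.1(b), $M:=J^*(t,z)$ is finite. Take $\varphi$ from Lemma 5.3 with radius $2R$, and test (3.1) with the compactly supported function $(1-\zeta_R)\varphi$. We get

$$M-\varepsilon\le\varphi(t,z)\le\langle\mu,\tilde l_0\rangle+M\int|A\zeta_R|\,d\mu_1.$$

Letting $R\to\infty$ and $\varepsilon\to0$ yields $\langle\mu,\tilde l_0\rangle\ge M$. The reverse inequality for the infimum is in (3.2). ∎

**Proof of Theorem 5.2.** Lemma 6.1(b) shows that $J^*$ is finite. Lemma 6.1(a) and (5.1) give $J^*(t,z)\ge2(T-t)$ for $z\in\Pi$. Part (iii) is Lemma 6.4.

For $z\in Z$ we form a path in six steps.

1. Go from $z$ into the disc $\{|z|<1/4\}$. By Lemma 6.1(b), continuous dependence and the compactness of $Z$, this can be done with bounded time and cost.
2. Go to $a_2$ along a segment. Lemma 6.1(c) applies because $(\sqrt3-1)/4>1/8$.
3. Take the passage from $a_2$ to $a_3=-1/2$.
4. Go along the real axis to $a_0=1/2$, using $u=1$.
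5. Take the passage from $a_0$ to $a_{-1}$.
6. Go to $z_*$ along a segment. Again Lemma 6.1(c) applies, since $\operatorname{Im}(z_*-a_{-1})=(\sqrt3-1)/4$.

Afterwards the path rests at $z_*$, with the control $u=-z_*^4=-1/256\in U$.

Let $\varphi$ be a continuous subsolution. Apply (2.3) to steps 1, 2, 4 and 6, and Lemma 6.3(a) to steps 3 and 5. We find a constant $C_1$, independent of $T$, $\varphi$ and $z\in Z$, such that whenever $T-t>C_1$,

$$\varphi(t,z)\le C_1+\varphi(t',z_*)\quad\text{for some }t'\in[t,t+C_1].$$

Resting at $z_*$ gives $\varphi(t',z_*)\le T-t'+1$. This proves (i) for any $C_Z\ge C_1+1$.

Finally, let $h=h_1$. By Lemma 6.3(b), $b$ is integrable along the whole path, and (2.2) holds on each piece for every $\varphi\in\Phi_{\max}$. Adding these identities shows that the occupation measures of the path satisfy (3.1). Their cost is at most $T-t+C$, with $C$ independent of $T$ and of $z\in Z$. Enlarging $C_Z$ proves (ii). ∎

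**Remark 6.5.** The function $2(T-t)\mathbf 1_\Pi(z)$ satisfies (2.3) and the terminal inequality. The lower bound on $J^*$ thus has a simple certificate, but by (i) it has no continuous one.

**7. Persistence of the gap.** The invariance of $\Pi$ can be destroyed by a small perturbation of (1.3). We conclude by showing that the failure of equivalence does not depend on such a degeneracy. In this section $b(r)=1+r^2$, $F(r)=1+r^4$, and $U$ is the full closed unit disc.

**THEOREM 7.1.** *There is a neighborhood $\mathcal N$ of $z^4$ in the space of real homogeneous quartic vector fields on $\mathbb R^2$ with the following property. Let $Q$ be any polynomial vector field of degree four whose leading part lies in $\mathcal N$. Then for the system $\dot z=Q(z)+u$ there are a horizon $T$, quadratic costs satisfying (G2), and a nonempty open set of initial data on which, for every test space,*

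$$\min(P)\le\inf(P_M)<J^*(t,z)<\infty.$$

**Proof.** *The flow at infinity.* We use the Poincaré compactification; see [5, Chapter 5]. Put $\rho:=1/r$ and write

$$e^{-i\theta}Q(re^{i\theta})=r^4\big(\alpha(\rho,\theta)+i\beta(\rho,\theta)\big),$$

where $\alpha$ and $\beta$ are real polynomials in $\rho,\cos\theta,\sin\theta$. For $u=0$, in the time $d\sigma=r^3ds$, the system becomes

$$d\rho/d\sigma=-\rho\,\alpha,\qquad d\theta/d\sigma=\beta. \tag{7.1}$$

Define $\mathcal N$ by requiring that $\alpha(0,\cdot)$ and $\beta(0,\cdot)$ be within $1/10$ of $\cos3\theta$ and $\sin3\theta$ in the $C^1$ norm. Then $\beta(0,\cdot)$ has exactly six zeros $\theta_k$, with $|\theta_k-k\pi/3|<1/20$. At $(0,\theta_k)$, both $(-1)^k\alpha$ and $(-1)^k\partial_\theta\beta$ exceed $3/4$.

These six points are therefore hyperbolic saddles of (7.1). The arcs of the invariant circle $\{\rho=0\}$ run from each even saddle to its two odd neighbors. Each saddle has one separatrix in $\{\rho>0\}$, stable for even $k$ and unstable for odd $k$. Along it $\rho$ tends to $0$ exponentially in $\sigma$, so the integrals $\int ds=\int\rho^3d\sigma$ and $\int r^2ds=\int\rho\,d\sigma$ converge at the saddle.

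Let $\gamma_k$ be the solution on the $k$th separatrix that is at infinity at time $T/2$. For small $T$ it is defined on $[0,T/2)$ if $k$ is even, and on $(T/2,T]$ if $k$ is odd.

*Test functions have a common limit.* For $\varphi\in\Phi_{\max}$, the limits

$$\Lambda_k:=\lim_{s\to T/2}\varphi(s,\gamma_k(s))$$

exist by (2.2), since $|A\varphi|\le C(1+r^2)$. We claim that they are all equal.

Let $k$ be even and $k'=k\pm1$. For small $\delta$, let $p=\gamma_k(s_\delta)$ and $p'=\gamma_{k'}(s'_\delta)$ be the points where the local separatrices meet $\{\rho=\delta\}$. Take points $p_j\to p$ on this circle, on the side facing $\theta_{k'}$. By the local phase portrait of a saddle and continuous dependence, the orbit of $p_j$ follows the first separatrix, the connecting arc and the second separatrix. It returns to $\{\rho=\delta\}$ at a point $p_j'$, and $p_j'\to p'$.

In a fixed neighborhood of each saddle $|\alpha|\ge1/2$. There $\rho$ is monotone, and $\int\rho\,d\sigma\le2\int|d\rho|\le2\delta$. The part of the orbit between the two neighborhoods takes a bounded $\sigma$-time, and $\rho\to0$ uniformly on it as $j\to\infty$. Hence, along these orbits,

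$$\limsup_{j\to\infty}\int r^2\,ds\le4\delta. \tag{7.2}$$

The same estimate at a level $\delta'<\delta$ bounds the time spent in $\{\rho\le\delta'\}$ by $4\delta'^3+o(1)$. The time spent in $\{\delta'\le\rho\le\delta\}$ converges by continuous dependence. Letting $\delta'\to0$, we see that the total durations tend to $s'_\delta-s_\delta$.

Start the orbits at time $s_\delta$. Then (2.2) and (7.2) give, in the limit,

$$|\varphi(s'_\delta,p')-\varphi(s_\delta,p)|\le C\delta.$$

Letting $\delta\to0$ yields $\Lambda_k=\Lambda_{k'}$, which proves the claim. In particular $\Lambda_0=\Lambda_3$. Thus (2.2) holds for all $\varphi\in\Phi_{\max}$ along the path $\gamma$ formed by $\gamma_0$ followed by $\gamma_3$.

*The true value.* Choose $R$ so that for $r\ge R$ and all $u\in U$, the quantities $\dot r/r^4$ and $\dot\theta/r^3$ are within $1/5$ of $\cos3\theta$ and $\sin3\theta$. In this region $|d(r^{-3})/ds|\le4$. Moreover, $\dot\theta<0$ near $\theta=\pi/2$ and $\dot\theta>0$ near $\theta=-\pi/2$.

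If $T\le1/(5R^3)$, it follows that an admissible trajectory starting in

$$\Omega:=\{|z|>2R,\ \operatorname{Re}z>0\}$$

remains in $\{|z|>R,\ \operatorname{Re}z>0\}$. Fix such a $T$, small enough that $\gamma_0(0)\in\Omega$ and $\operatorname{Re}\gamma_3(T)\le-1$. For $\lambda>0$ take

$$l_0:=1+|z|^2,\qquad L_0:=1+\lambda|z-\gamma_3(T)|^2.$$

Then $J^*(t,z)\ge\lambda$ whenever $z\in\Omega$.

*The value of the program.* Let $(t,z)$ be close to $(0,\gamma_0(0))$ and let $y$ be close to $\gamma_0(T/4)$. Let $e$ be the affine function with $e(t)=z-\gamma_0(t)$ and $e(T/4)=y-\gamma_0(T/4)$. Then $\gamma_0+e$ is a trajectory from $(t,z)$ to $(T/4,y)$, because the required control $\dot e+Q(\gamma_0)-Q(\gamma_0+e)$ is small.

Choose $y$ on a nearby orbit that turns from $\gamma_0$ onto $\gamma_1$, as above. This orbit exists up to time $T$, so $J^*(t,z)<\infty$.

Choose instead $y=\gamma_0(T/4)$ and continue along $\gamma$. The occupation measures of the resulting path are feasible for $(P_M)$. Since the path ends at $\gamma_3(T)$, their cost is at most a constant $C$ independent of $\lambda$ and of $(t,z)$. Any $\lambda>C$ proves the theorem. ∎

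**Remark 7.2.** This proof uses the two-sided bound on $A\varphi$, so it makes no assertion about $J_c$. All our counterexamples are planar, and we do not decide whether (1.2) is necessary when $n=1$.
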